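# On Long Steps in the Bregman Proximal Point Subgradient Method with Entropy-Type Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu proved that the Bregman proximal point subgradient method has error at most $D_h(x_*,x_0)/(\lambda(2N+1))$ if $f$ is $L$-smooth relative to $h$ and $\lambda\le 1/L$. We consider convex objectives with subgradients bounded by $G$, and a class of kernels containing the Shannon, Fermi–Dirac and simplex entropies. For the best and the averaged iterate, we prove the same bound, up to a factor $1.3$, for step sizes up to order $1/(G\log(2+L/G))$. Without any smoothness, we prove it for step sizes up to order $1/(G\log(2+N))$. For the Shannon entropy in unrestricted dimension, both logarithms are necessary, and the largest step size that guarantees convergence has order $1/L+1/(G\log(2+L/G))$.

## 1 Preliminaries

### 1.1 Bregman divergence

**Definition 1 (Bregman divergence)** For a convex function $h$ differentiable at $y$, set
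$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

Our kernels $h$ are Legendre functions [2] on $\mathbb R^d$ whose conjugate $h^*$ is finite everywhere. Then $\nabla h$ is a bijection from $\operatorname{int}\operatorname{dom}h$ to $\mathbb R^d$ with inverse $\nabla h^*$, and $D_h(x,y)=D_{h^*}(\nabla h(y),\nabla h(x))$ at interior points.

**Definition 2 (Relatively smooth)** [3] A convex function $f$ is $L$-smooth relative to $h$ if $Lh-f$ is convex on $\operatorname{int}\operatorname{dom}h$. We write $L=\infty$ when no such condition is imposed.

If $L<\infty$, the convex functions $f$ and $Lh-f$ have a differentiable sum, so $f$ is differentiable on $\operatorname{int}\operatorname{dom}h$. Objectives with kinks there are covered only by $L=\infty$.

Fix a norm $\|\cdot\|$ for dual vectors. Write $H(s)=\nabla^2h^*(s)$ and $|z|_s=\langle H(s)z,z\rangle^{1/2}$.

**Definition 3 (Regular kernel)** The kernel $h$ is $M$-regular if $h^*$ is $C^3$ and, for all $s,s',w,z\in\mathbb R^d$,
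$$|\langle (H(s')-H(s))w,z\rangle|\le M\|w\|\sqrt{D_{h^*}(s',s)}\,\big(|z|_s+|z|_{s'}\big).\tag{1}$$

**Lemma 1 (Examples)** *Let $\|\cdot\|=\|\cdot\|_\infty$.*

- *If $h^*(s)=\sum_i\phi_i(s^{(i)})$ with $\phi_i\in C^3$, $\phi_i''>0$ and $|\phi_i'''|\le M\phi_i''$, then $h$ is $M$-regular. In particular, the Shannon entropy $\sum_i (x^{(i)}\log x^{(i)}-x^{(i)})$ and the Fermi–Dirac entropy are $1$-regular, and $\frac12\|x\|_2^2$ is $0$-regular.*
- *The simplex entropy, for which $h^*(s)=\log(1+\sum_i e^{s^{(i)}})$, is $2$-regular.*

*Proof* Suppose $H(s)=\sum_j\omega_j(s)a_ja_j^\top$ with $\omega_j\ge0$. By Cauchy–Schwarz, the left side of (1) is at most
$$\max_j|\langle a_j,w\rangle|\,\Big(\sum_j\big(\sqrt{\omega_j(s')}-\sqrt{\omega_j(s)}\big)^2\Big)^{1/2}\big(|z|_s+|z|_{s'}\big).$$
We bound the sum using $(\sqrt A-\sqrt{A'})^2\le A\log(A/A')-A+A'$.

In the separable case take $a_j=e_j$, and assume $M>0$, since $M=0$ is trivial. In one coordinate, let $A=\phi''(t)$, $A'=\phi''(t')$ and $l=|\log(A'/A)|\le M|t'-t|$. The divergence $D_\phi(t',t)$ is the integral of $|t'-r|\phi''(r)$ over the interval between $t$ and $t'$. Keep only the subinterval of length $l/M$ at the end where $\phi''$ is larger. Since $\log\phi''$ is $M$-Lipschitz,
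$$M^2D_\phi(t',t)\ge\begin{cases}A'\int_0^l re^{-r}\,dr,&A'\ge A,\\[2pt] A\int_0^l(l-r)e^{-r}\,dr,&A'<A.\end{cases}$$
Both expressions equal $A\log(A/A')-A+A'$. Summing over the coordinates gives (1).

For the simplex, let $\pi$ be the probability vector proportional to $(1,e^{s^{(1)}},\dots,e^{s^{(d)}})$, define $\pi'$ from $s'$ likewise, and put $e_0=0$. Then $H(s)=\frac12\sum_{i,j=0}^d\pi_i\pi_j(e_i-e_j)(e_i-e_j)^\top$. The maximum above is at most $2\|w\|_\infty$. The sum is at most $\frac12\mathrm{KL}(\pi\otimes\pi\,\|\,\pi'\otimes\pi')=D_{h^*}(s',s)$. ∎

**Lemma 2 (Change of metric)** *If $h$ is $M$-regular, then*
$$\big||z|_{s'}-|z|_s\big|\le M\|z\|\sqrt{D_{h^*}(s',s)},\tag{2}$$
$$H(s+w)\preceq e^{\sqrt2M\|w\|}H(s).\tag{3}$$
*Moreover, for $u\in\operatorname{dom}h$ and $y,y'\in\operatorname{int}\operatorname{dom}h$,*
$$|z|_{\nabla h(y')}\le|z|_{\nabla h(y)}+M\|z\|\big(\sqrt{D_h(u,y)}+\sqrt{D_h(u,y')}\big).\tag{4}$$

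*Proof* Taking $w=z$ in (1) gives (2). Taking $s'=s+tz$ and letting $t\downarrow0$ gives $|\nabla^3h^*(s)[w,z,z]|\le\sqrt2M\|w\||z|_s^2$. This is quasi-self-concordance [4], and it integrates to (3).

For interior $u$, inequality (4) follows by applying (2) twice with $s=\nabla h(u)$. For other $u$, pass to the limit along the segment from $y$ to $u$, on which $h$ is continuous. ∎

### 1.2 Problem setup

The problem to be solved is
$$f_*=\min_{x\in\mathbb R^d}f(x).\tag{P}$$

**Assumption 1**

- $h$ is an $M$-regular kernel.
- $f$ is convex, proper, lsc and finite on $\operatorname{int}\operatorname{dom}h$. Its subgradients on that set have norm at most $G$.
- $f$ is $L$-smooth relative to $h$, where $L\in(0,\infty]$.
- (P) has a solution $x_*\in\operatorname{dom}h$.

### 1.3 Method

We study the method of Xu [1].

**Algorithm 1: Bregman Proximal Point Subgradient (BPPSG)**

**Input:** $x_0\in\operatorname{int}\operatorname{dom}h$ and a step size $\lambda>0$.

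**for** $k=0,1,\dots$ **do**
$$y_k=\operatorname*{arg\,min}_u\ f(u)+\tfrac1\lambda D_h(u,x_k),$$
$$g_k=\nabla h(x_k)-\nabla h(y_k),\qquad x_{k+1}=\nabla h^*(\nabla h(y_k)-g_k).$$

Since $h$ is Legendre and supercoercive, $y_k$ exists, is unique and is interior. Optimality gives $g_k\in\lambda\partial f(y_k)$. Thus, as in [1], the explicit step reuses the subgradient produced by the proximal step. With $s_k=\nabla h(y_k)$,
$$s_{k+1}=s_k-g_k-g_{k+1}.\tag{5}$$

For any Legendre kernel and $\lambda\le1/L$, the main theorem of [1] states that
$$f(y_N)-f_*\le\frac{D_h(x_*,x_0)}{\lambda(2N+1)}.\tag{6}$$
This is about half the bound for the plain Bregman proximal point method [5] with the same proximal steps. The plain method, however, needs neither smoothness nor a step size restriction.

We determine how much of this restriction is needed under Assumption 1. Theorem 1 replaces $\lambda L\le1$ by
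$$M\lambda G\log(2+\min\{N,\lambda L\})\le 1/4000$$
and recovers (6), up to a factor at most $1.3$, for the best and the averaged iterate. Proposition 1 treats the last iterate, with a larger constant. Theorem 2 shows that the logarithm is necessary for the Shannon entropy. We have not optimized the constants.

Several earlier results are close to ours. For the Bregman gradient method, the symmetry coefficient of [3] enlarges the step size $1/L$ by a factor of at most two. The lower bounds of [6, 7] concern gradient oracles and do not apply to proximal steps. For the Euclidean kernel, BPPSG is the proximal point method with relaxation parameter $2$. Tight last-iterate bounds for parameters up to $\sqrt2$ are given in [8], and the Euclidean case of Theorem 1 follows from the standard inequality in [8, Lemma 3.1].

BPPSG is also the one-function case of Bregman Peaceman–Rachford splitting [9]. Periodic orbits of the two-function Douglas–Rachford variant are studied in [10]. Remainders caused by the asymmetry of $D_h$ also arise for alternating mirror descent [11], where steps of order $1/\log N$ give logarithmic regret [12]. We know of no earlier version of Theorem 1 for non-quadratic kernels.

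## 2 Convergence rate through sewing

For the Euclidean kernel, $\langle g_k-g_{k+1},y_k-y_{k+1}\rangle$ equals $\|g_k\|_2^2-\|g_{k+1}\|_2^2$, so its sum telescopes. For other kernels the metric changes at each step. We control the accumulated error by recursive bisection, as in Young integration and the sewing lemma [13, 14]. Convexity of $f$ supplies the increment bounds that this argument needs.

### 2.1 Formulation

Fix $N\ge1$ and a point $u\in\operatorname{dom}h$ with $f(u)\le\min_{k\le N}f(y_k)$, for example $u=x_*$. All indices below lie in $\{0,\dots,N\}$. Define the nonnegative quantities
$$f_k=\lambda(f(y_k)-f(u)),\qquad B_{jk}=D_h(y_j,y_k),\qquad E_{jk}=f_j-f_k-\langle g_k,y_j-y_k\rangle,$$
$$\alpha_k=B_{k,k+1}+B_{k+1,k},\qquad\beta_k=E_{k,k+1}+E_{k+1,k},\qquad\gamma_k=B_{k,k+1}+E_{k,k+1},$$
$$\Psi_k(x)=D_h(x,y_k)+\lambda f(x)-\lambda f(y_k)-\langle g_k,x-y_k\rangle .$$

**Lemma 3 (Basic relations)** *For $k<N$, $j<b\le N$ and $x\in\operatorname{dom}h\cap\operatorname{dom}f$,*
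$$\alpha_k+2E_{k,k+1}=\beta_k+2(f_k-f_{k+1}),\qquad \max\{\alpha_k,\gamma_k\}\le\beta_k+2f_k,\tag{7}$$
$$\Psi_{k+1}(x)=\Psi_k(x)+\gamma_k-2\langle g_k,y_k-x\rangle,\tag{8}$$
$$B_{jb}+2\sum_{k=j+1}^{b-1}E_{jk}\le\sum_{k=j}^{b-1}\beta_k+2(b-j)f_j,\tag{9}$$
$$D_h(u,x_0)=\Psi_0(u)+f_0+D_h(y_0,x_0).\tag{10}$$

*Proof* By (5), $\alpha_k=\langle g_k+g_{k+1},y_k-y_{k+1}\rangle$, while $\beta_k=\langle g_k-g_{k+1},y_k-y_{k+1}\rangle$. Subtracting gives (7).

Identity (8) is the three-point identity for $h+\lambda f$, whose subgradients $s_k+g_k$ have increments $-2g_k$.

For (9), sum (8) with $x=y_j$ over $j\le k<b$. Then use $\langle g_k,y_k-y_j\rangle=f_k-f_j+E_{jk}$ and $\gamma_k-2f_k\le\beta_k$.

Finally, (10) is the three-point identity for $h$, with $\nabla h(x_0)=s_0+g_0$. ∎

*Remark 1* These relations recover (6). If $\lambda L\le1$, then $E_{k+1,k}\le B_{k+1,k}$, so (7) gives $\gamma_k\le2(f_k-f_{k+1})$. Hence $f_k$ is nonincreasing, and (8) and (10) give $f_0+2\sum_{k=1}^Nf_k\le D_h(u,x_0)$.

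From now on, put
$$\nu=M\lambda G,\qquad\theta=e^{3\nu},\qquad|\cdot|_k=|\cdot|_{s_k},\qquad W_{ab}=\sum_{k=a}^{b-1}(\beta_k+f_k+f_{k+1}),$$
and assume $\nu\le1/100$. Note that $M\|g_k\|\le\nu$ and that $W$ is additive over adjacent intervals. By (3) and Taylor's formula,
$$\frac1{2\theta}|p|_s^2\le D_{h^*}(s+p,s)\le\frac\theta2|p|_s^2\qquad\text{if }M\|p\|\le2\nu.\tag{11}$$

Let $\bar H_k$ be the mean of $H$ over the segment $[s_k,s_{k+1}]$. Then $y_k-y_{k+1}=\bar H_k(s_k-s_{k+1})$ and $M\|s_k-s_{k+1}\|\le2\nu$. Thus (3) also gives, for $s,s'$ on this segment,
$$|s_k-s_{k+1}|_s^2\le\theta\alpha_k,\qquad D_{h^*}(s',s)\le\theta\alpha_k/2.\tag{12}$$

### 2.2 Sewing estimate

The subgradients may reverse direction at every step, so we work with
$$v_k=(-1)^kg_k,\qquad z_k=(-1)^k(y_k-y_{k+1}).$$
These satisfy $z_k=\bar H_k(v_k-v_{k+1})$ and $\langle v_k+v_{k+1},z_k\rangle=\beta_k$. The error in telescoping, centered at a vector $w$, is
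$$R_{ab}(w)=\sum_{k=a}^{b-1}\langle v_k+v_{k+1}-2w,z_k\rangle-|v_a-w|_b^2+|v_b-w|_b^2 .$$

**Lemma 4 (Sewing)** *Let $n=b-a\ge1$ and suppose $\epsilon_n:=200\nu\log(2n)\le1$. Then*
$$|R_{ab}(w)|\le\epsilon_nW_{ab}\qquad\text{whenever }M\|w\|\le\nu.$$

*Proof* We use induction on $n$, for all intervals and all admissible $w$ at once. For $n=1$,
$$R_{a,a+1}(w)=\big\langle(\bar H_a-H(s_{a+1}))(v_a+v_{a+1}-2w),\,v_a-v_{a+1}\big\rangle .$$
Since $v_a-v_{a+1}=\pm(s_a-s_{a+1})$, relations (1), (12) and (7) bound its absolute value by $9\nu\alpha_a\le18\nu W_{a,a+1}\le\epsilon_1W_{a,a+1}$.

Let $n\ge2$, and let $I$ be the set of integers in $[a+n/4,\,a+3n/4]$. It has at least $\lfloor n/2\rfloor\ge n/3$ elements. For $m\in I$, expansion gives
$$R_{ab}(w)-R_{am}(w)-R_{mb}(w)=\big\langle(H(s_m)-H(s_b))(v_a+v_m-2w),\,v_a-v_m\big\rangle .$$
Put $X_m=|v_a-v_m|_m$, and recall that $D_{h^*}(s_b,s_m)=B_{mb}$. By (1) and (2), the right side has absolute value at most
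$$8\nu X_m\sqrt{B_{mb}}+8\nu^2B_{mb}.\tag{13}$$

We bound the mean of (13) over $m\in I$. Write $W=W_{ab}$ and $P=\sum_{k=a}^{b-1}\beta_k$.

- By (9),
$$\frac1{|I|}\sum_{m\in I}B_{mb}\le P+6\sum_{m=a+1}^{b-1}f_m\le3W.$$

- Exchanging the order of summation and using (9) again,
$$\frac1{|I|}\sum_{m\in I}\sum_{k=a}^{m-1}E_{km}\le\frac3n\sum_{k=a}^{b-1}\Big(\frac P2+nf_k\Big)\le3W.$$

- The definition of $R_{am}$, with center $v_m$, reads
$$X_m^2=\sum_{k=a}^{m-1}\big(\beta_k-2\langle v_m,z_k\rangle\big)-R_{am}(v_m).$$
Here $|\langle v_m,z_k\rangle|=|f_k-f_{k+1}-E_{km}+E_{k+1,m}|$, and $|R_{am}(v_m)|\le W$ by induction. Hence $X_m^2\le3W+4\sum_{k=a}^{m-1}E_{km}$, and the mean of $X_m^2$ is at most $15W$.

By Cauchy–Schwarz, the mean of (13) is at most $(8\sqrt{45}+24\nu)\nu W\le55\nu W$. Choose $m\in I$ at which (13) is at most this value. Both subintervals have length at most $3n/4$, so induction gives
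$$|R_{ab}(w)|\le\big(\epsilon_n-200\nu\log\tfrac43+55\nu\big)W\le\epsilon_nW.\qquad∎$$

When $L$ is finite, bisection is needed only on intervals of length about $\lambda L$. To show this we use the Bregman cocoercivity argument of [15].

**Lemma 5 (Size of the gradients)** *If $L<\infty$ and $\kappa=\lceil\lambda L\rceil$, then*
$$|g_k|_k^2\le3\kappa\lambda(f(y_k)-f_*),\qquad\text{and}\qquad|g_k|_k^2\le2\kappa W_{k,k+1}\quad\text{for }k<N.$$

*Proof* For $M\|p\|\le2\nu$, set $y^+=\nabla h^*(s_k-p/\kappa)$. By (11),
$$\langle p,y^+-y_k\rangle+\kappa D_h(y^+,y_k)=-\kappa D_h(y_k,y^+)\le-\frac{|p|_k^2}{2\theta\kappa}.$$
Relative smoothness therefore gives
$$\lambda f(y^+)\le\lambda f(y_k)+\langle g_k-p,y^+-y_k\rangle-\frac{|p|_k^2}{2\theta\kappa}.$$
The choice $p=g_k$ proves the first claim.

For the second, take $p=g_k-g_{k+1}$ and bound $f(y^+)$ from below by its linearization at $y_{k+1}$. This yields $|g_k-g_{k+1}|_k^2\le2\theta\kappa E_{k,k+1}$. Also $|g_k+g_{k+1}|_k^2\le\theta\alpha_k$ by (12). With (7), we get
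$$|g_k|_k^2\le\theta\kappa\beta_k+\theta\alpha_k/2\le2\kappa W_{k,k+1}.\qquad∎$$

**Lemma 6 (Approximate telescoping)** *Let $K=\min\{N,\lambda L\}$ and $\varepsilon=\nu\log(2+K)\le1/400$. Then, for some $j\le N$,*
$$\sum_{k=0}^{N-1}\beta_k\le|g_0|_j^2+420\,\varepsilon W_{0N}.$$

*Proof* For $n\le2K+2$ we have $2n\le(2+K)^2$, so $\epsilon_n\le400\varepsilon\le1$. If $L=\infty$ or $N\le2\kappa$, apply Lemma 4 to $R_{0N}(0)$ and take $j=N$.

Otherwise $K=\lambda L$ and $r:=\lfloor N/\kappa\rfloor-1\ge1$. For $1\le i\le r$, let $m_i$ minimize $W_{m,m+1}$ over $i\kappa\le m<(i+1)\kappa$. Put $m_0=0$ and $m_{r+1}=N$. Then
$$0<m_{i+1}-m_i\le2\kappa\le2K+2,\qquad\kappa\sum_{i=1}^rW_{m_i,m_i+1}\le W_{0N}.$$
Apply Lemma 4 with $w=0$ on each interval $[m_i,m_{i+1}]$ and add the results:
$$\sum_{k=0}^{N-1}\beta_k\le|g_0|_{m_1}^2+\sum_{i=1}^r\big(|g_{m_i}|_{m_{i+1}}^2-|g_{m_i}|_{m_i}^2\big)+400\varepsilon W_{0N}.$$
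By (2), the $i$-th difference is at most $\nu|g_{m_i}|_{m_i}^2+2\nu B_{m_im_{i+1}}$. Lemma 5 and (9) give
$$\sum_{i=1}^r|g_{m_i}|_{m_i}^2\le2W_{0N},\qquad\sum_{i=1}^rB_{m_im_{i+1}}\le W_{0N}+4\kappa\sum_{i=1}^rf_{m_i}\le5W_{0N}.$$
So the differences sum to at most $12\nu W_{0N}\le20\varepsilon W_{0N}$. Take $j=m_1$. ∎

### 2.3 Upper bound

**Theorem 1 (BPPSG convergence rate with long steps)** *Let Assumption 1 hold, with $L=\infty$ allowed. Let $N\ge1$ and suppose that*
$$\varepsilon:=M\lambda G\,\log\big(2+\min\{N,\lambda L\}\big)\le\frac1{4000}.$$
*Then the iterates of Algorithm 1 satisfy*
$$\frac{2\sum_{k=0}^{N-1}f(y_k)+f(y_N)}{2N+1}-f(x_*)\le(1+1200\,\varepsilon)\,\frac{D_h(x_*,x_0)}{\lambda(2N+1)}.\tag{14}$$
*In particular, the right side bounds the error of the best of $y_0,\dots,y_N$, and of the average $\bar y_N=(2\sum_{k<N}y_k+y_N)/(2N+1)$. Inequality (14) remains true if $x_*$ is replaced by any $u\in\operatorname{dom}h$ with $f(u)\le\min_{k\le N}f(y_k)$.*

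*Proof* Set
$$D=D_h(u,x_0),\quad D_0=D_h(y_0,x_0),\quad P=\sum_{k<N}\beta_k,\quad S=2\sum_{k<N}f_k+f_N,\quad Q=D+P+S.$$
We have $\nu\le1.45\varepsilon$, $\theta\le1+5\varepsilon$ and $W_{0N}\le P+S$. By (10), $D_0\le D$.

Since $\langle g_k,y_k-u\rangle\ge f_k$, relations (8) and (7) give
$$\Psi_{k+1}(u)\le\Psi_k(u)+\gamma_k-2f_k\le\Psi_k(u)+\beta_k.\tag{15}$$
Hence $D_h(u,y_j)\le D+P$ for every $j\le N$. By (11), $|g_0|_0^2\le2\theta D_0$. Therefore (4) gives
$$|g_0|_j^2\le\big(\sqrt{2\theta D_0}+2\nu\sqrt{D+P}\big)^2\le2D_0+20\varepsilon Q.$$
Lemma 6 now yields
$$P\le2D_0+440\varepsilon Q.\tag{16}$$

Next, (12) and (7) imply
$$\gamma_k\le\tfrac\theta2(\alpha_k+2E_{k,k+1})=\theta\big(\tfrac12\beta_k+f_k-f_{k+1}\big).$$
Insert this in the first inequality of (15) and sum over $k<N$. Using (10) and (16), we obtain
$$S\le\theta\big(\Psi_0(u)+f_0+\tfrac12P\big)=\theta\big(D-D_0+\tfrac12P\big)\le D+230\varepsilon Q.\tag{17}$$

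Together, (16) and (17) give $Q\le4D+670\varepsilon Q$, so $Q\le5D$. Then (17) gives $S\le(1+1200\varepsilon)D$, which is (14). The claim for $\bar y_N$ follows by convexity. ∎

For $MG>0$, the step size defined by $1/\lambda=4000MG\log(2+\min\{N,L/(MG)\})$ satisfies the hypothesis. It gives
$$f(\bar y_N)-f_*\le2600\,MG\log\Big(2+\min\Big\{N,\frac L{MG}\Big\}\Big)\frac{D_h(x_*,x_0)}N .$$
The best bound available from (6) is linear in $L$. This one is logarithmic in $L$, and is $O(\log N/N)$ for nonsmooth objectives.

A restart argument gives a bound for the last iterate.

**Proposition 1 (Last iterate)** *Let Assumption 1 hold with $L<\infty$, and let $M\lambda G\log(2+\lambda L)\le1/4000$. Then, for all $N\ge1$,*
$$f(y_N)-f_*\le3\lceil\lambda L\rceil\min_{k\le N}\big(f(y_k)-f_*\big)\le\frac{4\lceil\lambda L\rceil D_h(x_*,x_0)}{\lambda(2N+1)}.$$
*Moreover, $f(y_N)-f_*=o(1/N)$ on each fixed instance.*

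*Proof* Let $y_j$ be the best of $y_0,\dots,y_N$. If $j<N$, apply Theorem 1 to the run started at $x_j$, with horizon $N-j$ and $u=y_j$. With (11) and Lemma 5, this gives
$$\lambda\big(f(y_N)-f(y_j)\big)\le1.3\,D_h(y_j,x_j)\le0.65\,\theta|g_j|_j^2\le2\kappa\lambda\big(f(y_j)-f_*\big).$$
This proves the first inequality, which is trivial for $j=N$. The second follows from (14).

Since (14) holds for every $N$, the errors $f(y_k)-f_*$ are summable. Their running minimum is therefore $o(1/N)$, and so is $f(y_N)-f_*$. ∎

We do not claim that the last iterate satisfies (14) without the factor $\lceil\lambda L\rceil$.

## 3 Sharpness through periodic orbits

In this section $h$ is the Shannon entropy on $\mathbb R^d_+$, the norm is $\|\cdot\|_\infty$ and $M=1$. We construct an orbit on which each iteration shifts the coordinates cyclically. Such symmetric cycles were used for the heavy-ball method in [16]. The letter $C$ denotes absolute constants.

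### 3.1 Periodic profiles

A profile is a function $q:\mathbb Z_{2n}\to\mathbb R$. Define
$$\Gamma_q(m)=\sum_{i\in\mathbb Z_{2n}}(q_i-q_{i+1})\big(e^{q_{i+m}+q_{i+m+1}}-1\big).$$

**Lemma 7 (Three profiles)** *Let $0<\tau\le1/4$. There are $n\le e^{C/\tau}$, profiles $q^1,q^2,q^3$ and weights $\omega_r\in(0,e^{C/\tau}]$ such that $|q_i^r|\le1$, $|q_i^r-q_{i+1}^r|\le3\tau$, and*
$$\sum_{r=1}^3\omega_r\big(\Gamma_{q^r}(0)-\Gamma_{q^r}(m)\big)\ge\delta:=\tau^3/4\qquad\text{for all }m\in\mathbb Z_{2n}\setminus\{0\}.$$

*Proof* Put
$$J=\lceil e^{3/\tau}\rceil,\qquad n=2J+1,\qquad\eta=\frac{\tau^3}{256n^3},\qquad Z=\sum_{l=1}^J\frac1l\ge\frac3\tau.$$
With $a_l=(l\sin(\pi l/n))^{-1/2}$, define
$$\zeta_i=\begin{cases}\sum_{l=1}^Ja_l\cos(\pi li/n),&i\text{ even},\\[2pt] \sum_{l=1}^Ja_l\sin(\pi li/n),&i\text{ odd}.\end{cases}$$
Since $a_l\le\sqrt{n/2}/l$ and $Z\le2\sqrt J$, we have $|\zeta_i|\le n$.

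Let $\rho(m)=\sum_i\zeta_i\zeta_{i+m}$. Since $2J<n$, distinct frequencies are orthogonal on each parity class. Thus $\rho(m)=n\sum_la_l^2\cos(\pi lm/n)$ for even $m$. For odd $m$, the even indices $i$ contribute $\frac n2\sum_la_l^2\sin(\pi lm/n)$, and the odd indices contribute its negative. Consequently $\rho(m)=0$ for odd $m$, and $\sum_i(-1)^i\zeta_i\zeta_{i+1}=nZ$.

Take $q_i^1=(-1)^i\tau+\eta\zeta_i$ and $\omega_1=1/(n\eta^2)$. With $\sigma_i=\zeta_i+\zeta_{i+1}$,
$$\Gamma_{q^1}(m)=\sum_i\big(2\tau(-1)^i+\eta(\zeta_i-\zeta_{i+1})\big)\big(e^{\eta\sigma_{i+m}}-1\big).$$
Expand in $\eta$. The linear term vanishes because $\sum_i(-1)^i\sigma_i=0$. After the quadratic term, each of the $2n$ summands has remainder at most $2(2n\eta)^3$ in absolute value. Since $\sum_i(-1)^i\sigma_i^2=2nZ$, we get
$$\omega_1\Gamma_{q^1}(m)=2(-1)^m\tau Z+\frac{\rho(m+1)-\rho(m-1)}n+e_m,\qquad|e_m|\le\tau^3/8 .$$
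The middle term is zero for even $m$. For odd $m$ it equals $-2\sum_{l\le J}\sin(\pi lm/n)/l$. This is at most $10$ in absolute value, by the classical bound $|\sum_{l\le J}\sin(lt)/l|\le5$, valid for all $J$ and $t$ [17]. Hence
$$\omega_1\big(\Gamma_{q^1}(0)-\Gamma_{q^1}(m)\big)\ge\begin{cases}-\tau^3/4,&m\text{ even},\\ 2-\tau^3/4,&m\text{ odd}.\end{cases}\tag{18}$$

Two further profiles correct the even values of $m$. They vanish outside $\{0,1\}$, and
$$(q_0^2,q_1^2)=(-\tau,\tau),\quad\omega_2=1,\qquad(q_0^3,q_1^3)=(\tau,\tau),\quad\omega_3=\tfrac12(1+e^{-\tau}).$$
Direct evaluation gives
$$\Gamma_{q^2}(0)=\tau(e^\tau+e^{-\tau}-2),\qquad\Gamma_{q^2}(\pm2)=\tau(e^{\pm\tau}-1),$$
$$\Gamma_{q^3}(0)=0,\qquad\Gamma_{q^3}(\pm2)=\mp\tau(e^\tau-1).$$
Thus $\tilde\Gamma=\omega_2\Gamma_{q^2}+\omega_3\Gamma_{q^3}$ satisfies $\tilde\Gamma(0)\ge\tau^3$ and $\tilde\Gamma(\pm2)=\tilde\Gamma(0)/2$. Also $|\tilde\Gamma(\pm1)|\le1$, and $\tilde\Gamma$ vanishes elsewhere. So $\tilde\Gamma(0)-\tilde\Gamma(m)$ is at least $\tau^3/2$ for even $m\ne0$, and at least $-1$ for odd $m$. Adding (18) completes the proof. ∎

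### 3.2 Lower bound through interpolation

**Theorem 2 (BPPSG periodic orbits)** *There is an absolute constant $C_0$ with the following property. For every $\lambda>0$ and $\nu\in(0,1]$, there is an instance of Assumption 1 with the Shannon entropy and*
$$\lambda G\le\nu,\qquad\lambda L\le e^{C_0/\nu},\qquad d\le e^{C_0/\nu},$$
*and a starting point from which Algorithm 1 is periodic. Every $y$ in the convex hull of $\{y_k\}$ satisfies*
$$f(y)-f_*\ge e^{-C_0/\nu}\,\frac{D_h(x_*,x_0)}\lambda>0 .$$

*Proof* Rescaling $f$ reduces the claim to $\lambda=1$. Apply Lemma 7 with $\tau=\nu/4$, and let $d=6n+1$.

*The orbit.* Index the first $6n$ coordinates by $(r,i)\in\{1,2,3\}\times\mathbb Z_{2n}$. For $k\in\mathbb Z_{2n}$, set
$$x_k^{(r,i)}=\omega_re^{2q^r_{i+k}},\qquad y_k^{(r,i)}=\omega_re^{q^r_{i+k}+q^r_{i+k+1}},\qquad g_k^{(r,i)}=q^r_{i+k}-q^r_{i+k+1}.$$
In the last coordinate, set $x_k^{(d)}=y_k^{(d)}=1$ and $g_k^{(d)}=0$. Then
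$$\nabla h(x_k)-\nabla h(y_k)=g_k=\nabla h(y_k)-\nabla h(x_{k+1}).$$
So these are the iterates of Algorithm 1 for any convex $f$ with $\nabla f(y_k)=g_k$. By Lemma 7, $\langle g_k,y_j-y_k\rangle\le-\delta$ for $j\ne k$.

*The objective.* Consider the $2n+1$ affine functions
$$\ell_k(y)=\langle g_k,y-y_k\rangle\quad(k\in\mathbb Z_{2n}),\qquad\ell_*(y)=\tfrac\delta8\big(y^{(d)}-2\big).$$
Let $x_*$ be the mean of the $y_k$, with its last coordinate replaced by $0$. At $y_k$, the function $\ell_k$ exceeds all the others by at least $\delta/8$. The same holds for $\ell_*$ at $x_*$, since $\ell_*(x_*)=-\delta/4$ and $\ell_k(x_*)\le-\delta/2$.

Let $T(y)=1+\sum_iy^{(i)}$. The value $\bar T=T(y_k)$ does not depend on $k$, and $T(x_*)\le\bar T$. Put $\mu=\delta/(8\bar T)$. On $\mathbb R_+^d$ define
$$f(y)=\max_{\xi}\Big\{\sum_j\xi_j\ell_j(y)+\frac\mu2T(y)\big(1-\|\xi\|_2^2\big)\Big\},$$
where $\xi$ ranges over probability vectors on the $2n+1$ indices. Set $f=+\infty$ elsewhere.

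This function is convex and lsc. The maximizer $\xi$ is unique, so $f$ is differentiable in the interior, with $\|\nabla f\|_\infty\le3\tau+\mu/2\le\nu$. If one $\ell_j(y)$ exceeds all the others by at least $\mu T(y)$, the maximizer is the $j$-th vertex. Hence $\nabla f(y_k)=g_k$ and $f(x_*)=-\delta/4$.

Since $f\ge\ell_*\ge-\delta/4$ on $\mathbb R_+^d$, the point $x_*$ is a minimizer. On the convex hull of the $y_k$ we have $\ell_*=-\delta/8$, so $f-f_*\ge\delta/8$ there.

*Relative smoothness.* Write $f(y)=T(y)\Phi(Ap(y))$. Here $p(y)=(1,y)/T(y)$, the rows of $A$ are the coefficients of the $\ell_j$, and
$$\Phi(z)=\max_\xi\big\{\langle\xi,z\rangle+\tfrac\mu2(1-\|\xi\|_2^2)\big\}.$$
The gradient of $\Phi$ is $1/\mu$-Lipschitz in the Euclidean norm, and the entries of $A$ are at most $\bar T$ in absolute value.

For interior points $y,y'$, denote the corresponding values by $T,p$ and $T',p'$. Pinsker's inequality gives
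$$D_f(y',y)=T'D_\Phi(Ap',Ap)\le\frac{(2n+1)\bar T^2}{2\mu}\,T'\|p'-p\|_1^2\le\frac{(2n+1)\bar T^2}\mu\,T'\,\mathrm{KL}(p'\|p).$$
Also
$$D_h(y',y)=T'\,\mathrm{KL}(p'\|p)+\big(T'\log(T'/T)-T'+T\big)\ge T'\,\mathrm{KL}(p'\|p).$$
Thus we may take $L=(2n+1)\bar T^2/\mu$.

Finally, $D_h(x_*,x_0)\le C\bar T$, because the $(r,i)$ coordinates of $x_*$, $x_0$ and $y_0$ are all within a factor $e^2$ of $\omega_r$. The numbers $n$, $\bar T$ and $1/\delta$ are at most $e^{C/\nu}$, and the stated bounds follow. ∎

For $N\ge e^{2C_0}$, take $\nu=2C_0/\log N$. The best and the averaged iterate then have error at least $D_h(x_*,x_0)/(\lambda\sqrt N)$. So for nonsmooth objectives, the factor $\log N$ in the hypothesis of Theorem 1 cannot be replaced by $o(\log N)$.

For finite $L$, the two theorems determine the admissible step sizes up to an absolute factor.

**Corollary 1 (Critical step size)** *There are absolute constants $c_1,C_1>0$ with the following property. For $0<L,G<\infty$, consider all instances of Assumption 1 with the Shannon entropy, in all dimensions, and put*
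$$\Lambda=\frac1L+\frac1{G\log(2+L/G)}.$$

- *If $\lambda\le c_1\Lambda$, then on every instance $f(y_k)\to f_*$ and, for all $N\ge1$,*
$$\min_{k\le N}f(y_k)-f_*\le1.3\,\frac{D_h(x_*,x_0)}{\lambda(2N+1)}.$$
- *If $\lambda\ge C_1\Lambda$, then on some instance the iterates are periodic and $\min_kf(y_k)>f_*$.*

*Proof* Write $t=\log(2+L/G)$ and take $c_1=1/8000$. If $\lambda\le1/L$, Remark 1 applies. Otherwise $\lambda\le c_1\Lambda$ forces $\lambda\le2c_1/(Gt)$. Then $\lambda L\le L/G$ and $\lambda G\log(2+\lambda L)\le1/4000$, so Theorem 1 and Proposition 1 apply.

Now take $C_1=\max\{3,2C_0,e^{C_0}\}$, let $\lambda\ge C_1\Lambda$, and put $\nu=\min\{1,\lambda G\}$. By Theorem 2, it suffices to show that $\lambda L\ge e^{C_0/\nu}$. If $\nu=1$, this follows from $\lambda L\ge C_1$. Otherwise $\nu\ge C_1/t$, and
$$\lambda L\ge C_1\frac{t+L/G}t\ge\frac{C_1e^t}{3t}\ge e^{t/2}\ge e^{C_0/\nu}.\qquad∎$$

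## References

1. Z. Xu. On convergence of Bregman proximal point subgradient method. Manuscript.
2. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
3. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42:330–348, 2017.
4. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4:384–414, 2010.
5. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3:538–543, 1993.
6. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 194:41–83, 2022.
7. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
8. B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890, 2024.
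9. S. Ma, L. Xiao, and R. Zhao. Bregman Douglas–Rachford splitting method. Preprint, 2025.
10. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340, 2026.
11. A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. In *NeurIPS*, 2022.
12. T. Nan and C. Kroer. Logarithmic regret for alternating mirror descent. arXiv:2611.05243, 2026.
13. L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67:251–282, 1936.
14. D. Feyel and A. de La Pradelle. Curvilinear integrals along enriched paths. *Electron. J. Probab.*, 11:860–892, 2006.
15. R.-A. Dragomir, M. Even, and H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. In *ICML*, 2021.
16. B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
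17. A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.
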